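\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\decprob}[3]{\par\medskip\noindent\textsc{#1}:\\\textbf{Input:} #2\\\textbf{Question:} #3\par\medskip}
\newcommand{\intuition}[1]{\par\smallskip\textit{#1}\par\smallskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\tk}[3]{\langle #1;#2\rangle_{#3}}
\newcommand{\prof}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{Three Voters and Two Task Lengths Make Two Extensions of the Spearman Footrule NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Spearman footrule aggregates rankings by minimizing the total displacement of the candidates. We study two extensions in which the candidates are tasks with lengths: the $\Sigma$D rule of Pascual et al.\ (2018), and the rule of Kumar and Vassilvitskii (2010), which also weights each task by its length. Durand (2026) proved the first NP-hard for 3 voters and the second for 4 voters, using unboundedly many lengths. We prove that both are NP-hard for every fixed number $v\ge3$ of voters and every fixed pair of distinct lengths, for instance for 3 voters and lengths 1 and 2. This is best possible unless $\mathrm{P}=\mathrm{NP}$, since both problems are polynomial with two voters or with one length. We also separate the two rules by the range, the largest difference between two voters' completion times for a task. With unrestricted lengths, $\Sigma$D is NP-hard for 3 voters and range at most 30, whereas the weighted rule is fixed-parameter tractable in the range.
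\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In collective scheduling~\cite{pascual,durandpascual}, several voters share a set of tasks that have to be executed one after the other. One may think of the partners of a project who must agree on the order of its phases. Each voter submits the order she prefers, and a rule turns these orders into one schedule.

The $\Sigma$D rule of Pascual et al.~\cite{pascual} reads the completion time of a task in a voter's schedule as a due date, and minimizes the total absolute deviation from all these due dates. The element-weighted footrule of Kumar and Vassilvitskii~\cite{kumar} does the same after multiplying the deviation of each task by its length. On unit tasks, both rules coincide with the Spearman footrule~\cite{diaconis}, for which an optimal ranking is given by a minimum-cost matching~\cite{dwork}. This paper asks how far one can move away from unit tasks before the two rules become hard to compute.

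\medskip
\noindent{\bf Related work.}
Durand and Pascual~\cite{durandpascual} proved that $\Sigma$D is NP-hard when the number of voters is part of the input. The work closest to ours is that of Durand~\cite{durand}, who proved NP-hardness with 3 voters for $\Sigma$D and with 4 voters for the weighted rule, and observed that both rules are easy with 2 voters. These reductions store the integers of a \textsc{3-Partition} instance in the task lengths, and use tasks that one voter puts near the start and another near the end. Durand leaves three questions open: the complexity of the weighted rule with 3 voters, the effect of bounding the maximum length, and the effect of bounding the range.

For the Kemeny rule, NP-hardness with 3 voters was established recently~\cite{peters,madarasi}, and fixed-parameter tractability in the range is due to Betzler et al.~\cite{betzler}. In classical scheduling, Elffers and de Weerdt~\cite{elffers} showed that feasibility on one machine with release dates and deadlines is NP-complete for any two fixed distinct lengths larger than 1. That problem is polynomial for lengths $\{1,p\}$~\cite{sgall}. We show that the footrule has no such exception.

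\medskip
\noindent{\bf Our contribution.}
Our main result, Theorem~\ref{thm:main}, is that both rules are NP-hard for every fixed number $v\ge 3$ of voters and every fixed pair of distinct lengths. It holds for any positive rational weights attached to the two lengths. It strengthens both hardness theorems of~\cite{durand}, answers the first two questions above, and determines the complexity for every number of voters and every set of allowed lengths.

The answer to the third question depends on the rule. With unrestricted lengths, $\Sigma$D is strongly NP-hard for every fixed $v\ge3$ on profiles of range at most $10v$ (Theorem~\ref{thm:range}). The weighted rule can be computed in time $2^{6r}$ times a polynomial on profiles of range $r$, for any lengths and any number of voters (Theorem~\ref{thm:fpt}).

Several ingredients come from earlier work. From~\cite{durand} we take blocks of separator tasks on which the voters agree, and filler tasks that complete the preferences. Encoding choices by items of two sizes with two admissible locations each is the idea behind the hardness proofs for graph balancing~\cite{ebenlendr,asahiro}. Our main task is to produce such pairs of locations from the convex costs defined by as few as three permutations. The encoding in Lemma~\ref{lem:repack} adapts the reduction to \textsc{4-Partition} in~\cite{garey}, and the dynamic program in Theorem~\ref{thm:fpt} is of the kind used in~\cite{betzler}.

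\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} defines the two rules. Section~\ref{sec:complexity} treats first the restriction on the lengths and then the restriction on the range. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

We follow the notation of~\cite{durand} and write $[n]=\{1,\dots,n\}$. Each task $i\in\mathcal{J}=[n]$ has a positive integer length $p_i$. A \emph{schedule} $S$ is a permutation of the tasks, executed from time 0 without idle time, and $C_i(S)$ is the time at which $i$ completes. A \emph{profile} $\prof=(V_1,\dots,V_v)$ consists of one schedule per voter. The \emph{due date} of task $i$ for voter $k$ is $d_{i,k}=C_i(V_k)$, and the \emph{range} of the profile is
\[
r=\max_{i\in\mathcal{J}}\ \max_{k,k'\in[v]}|d_{i,k}-d_{i,k'}|.
\]
Given a function $\omega$ assigning a positive rational weight to each length, let
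\[
D_\omega(S,\prof)=\sum_{k\in[v]}\sum_{i\in\mathcal{J}}\omega(p_i)\,|C_i(S)-d_{i,k}|.
\]
The \emph{$\Sigma$D rule} minimizes this cost for $\omega(p)=1$, in which case we write it $D$. The \emph{weighted rule} minimizes it for $\omega(p)=p$.

\section{Computational Complexity}
\label{sec:complexity}

Both reductions use the following standard fact, which is proved by uncrossing one pair at a time.

\begin{obs}\label{obs:sort}
If $s_1\le\dots\le s_n$ and $t_1\le\dots\le t_n$, then the identity minimizes $\sum_j|s_{\sigma(j)}-t_j|$ over all permutations $\sigma$.
\end{obs}

We consider the following decision problem. It is in NP for all the weight functions used below.

\decprob{Dev$(\omega)$}{Tasks with their lengths, a profile $\prof$, and a rational number $Z$.}{Does some schedule $S$ satisfy $D_\omega(S,\prof)\le Z$?}

Two cases are known to be easy. If $v\le2$, then $V_1$ is optimal by the triangle inequality~\cite{durand}. If all lengths are equal, the set of completion times is fixed and one solves an assignment problem~\cite{dwork}. We show that every other case is hard. Throughout the reductions we put
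\[
a=v-2\ge1 .
\]
Paragraphs in italics give intuition and are not used in the proofs.

\begin{theorem}\label{thm:main}
Fix $v\ge3$, two distinct positive integer lengths, and a positive rational weight $\omega(p)$ for each of them. Then \textsc{Dev}$(\omega)$ is NP-complete on instances with exactly $v$ voters in which every task has one of these two lengths.
\end{theorem}

\begin{proof}
We reduce from the following NP-complete problem~\cite{garey}.

\decprob{Exact Cover by 3-Sets (X3C)}{A set $U$ of $3q$ elements and a family $\mathcal{F}$ of $m\ge q$ three-element subsets of $U$.}{Does some subfamily of $\mathcal{F}$ partition $U$?}

Scaling all lengths, or all weights, only scales the cost. We may therefore assume that the lengths are distinct coprime integers $\alpha$ and $\beta$, named so that
\[
\omega(\beta)=\beta\qquad\text{and}\qquad\omega(\alpha)=\rho\alpha\quad\text{with }\rho\ge1 .
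\]
We speak of $\alpha$-tasks and $\beta$-tasks. Let $\eta$ be the inverse of the denominator of $\rho$.

\step{Skeletons.}
We first replace schedules by placements on a line. A \emph{skeleton} consists of a set of $\alpha$-tasks and $\beta$-tasks, an integer \emph{due point} $e_{i,k}$ for each task $i$ and voter $k$, and integer \emph{capacities} $c(z)\ge0$ at finitely many integers $z$. All other points have capacity 0. The skeleton is \emph{balanced} if
\[
\sum_{i:\,e_{i,k}=z}p_i=c(z)\qquad\text{for every voter $k$ and every point $z$.}
\]
A \emph{placement} $x$ assigns a real number $x_i$ to each task. The \emph{load} of a point is the total length of the tasks placed there. For a balanced skeleton, define
\[
f_i(t)=\sum_{k\in[v]}|t-e_{i,k}|,\qquad
E_x(t)=\sum_{i:\,x_i\le t}p_i-\sum_{z\le t}c(z),
\]
\[
\Phi(x)=\sum_i\omega(p_i)f_i(x_i)+v\rho\int_{\mathbb{R}}|E_x(t)|\,dt .
\]

\intuition{The line stands for a very long sequence of separator tasks. The separators near $t$ are shifted by $E_x(t)$, and the integral is the price of these shifts.}

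\begin{lemma}\label{lem:skeleton}
Given a balanced skeleton and $T\in\eta\mathbb{Z}$, one can construct an instance of \textsc{Dev}$(\omega)$ with $v$ voters and lengths $\alpha,\beta$ that is a yes-instance if and only if some placement has $\Phi(x)\le T$. The construction takes polynomial time when the due points are written in unary.
\end{lemma}

\begin{proof}
Translate the skeleton so that its due points lie in $[0,\Lambda]$, with $\Lambda$ an integer. We first show that $\Phi$ attains its minimum at an integer placement in $[0,\Lambda]$. Moving every task to the nearest point of $[0,\Lambda]$ increases no term of $\Phi$. Next, draw $\theta$ uniformly from $[0,1)$ and put $x^\theta_i=\lceil x_i-\theta\rceil$. As $f_i$ is affine between consecutive integers, $f_i(x_i^\theta)$ has expectation $f_i(x_i)$. For each integer $j$, the function $E_{x^\theta}$ equals $E_x(j+\theta)$ on $[j,j+1)$. Hence $\Phi(x^\theta)$ has expectation $\Phi(x)$, which proves the claim. In particular, $\min\Phi\in\eta\mathbb{Z}$.

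Let $P=\sum_ip_i$ and $\Delta=vP\sum_i\omega(p_i)$, and let $N$ be the least integer with $\alpha N\eta>2\Delta$. Add separator tasks $s_1,\dots,s_{N\Lambda}$ of length $\alpha$. Voter $k$ schedules them in this order, and inserts each skeleton task $i$ so that exactly $Ne_{i,k}$ separators precede it. Tasks inserted at the same place are ordered arbitrarily. Set $Z=\alpha NT+\Delta$.

Since the skeleton is balanced, all voters give a separator the same due date. By Observation~\ref{obs:sort}, it suffices to consider schedules $S$ in which the separators appear in order. For such a schedule, let $Nx_i$ be the number of separators before the skeleton task $i$. Every integer placement in $[0,\Lambda]$ arises in this way.

Separator $s_j$ deviates from its due date by $|E_x((j-1)/N)|$. The separators therefore cost exactly $\alpha N\cdot v\rho\int|E_x|$. For a skeleton task, both $C_i(S)-\alpha Nx_i$ and $d_{i,k}-\alpha Ne_{i,k}$ lie in $[0,P]$. It follows that
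\[
|D_\omega(S,\prof)-\alpha N\Phi(x)|\le\Delta .
\]
If $\min\Phi\le T$, some schedule thus costs at most $Z$. Conversely, a schedule of cost at most $Z$ gives $\min\Phi<T+\eta$, and so $\min\Phi\le T$.
\end{proof}

It remains to build a skeleton. The \emph{span} of a task is the interval between its smallest and largest due points. We write $\tk{h}{e}{k}$ for a task whose due point is $e$ for voter $k$ and $h$ for all other voters. On its span, such a task satisfies
\begin{equation}\label{eq:home}
f_i(t)=f_i(h)+a|t-h| .
\end{equation}

\step{The $\beta$-tasks.}
For a positive integer $A$ to be fixed later, let
\[
\pi(t)=(v-1)\max(0,|t|-A),\qquad g_i=f_i-\pi .
\]
The \emph{seats} of a $\beta$-task $i$ are the minimizers of $g_i$. For $0\le z<A$, put
\[
z^+=(v-1)A-az,\qquad z^-=-(v-1)A-az .
\]
Then $z^-<-A$ and $z^+>A$, and both points have absolute value less than $(2v-3)A$.

\intuition{Subtracting $\pi$ changes the cost of all placements that meet the capacities by the same amount. Unlike the convex function $f_i$, the function $g_i$ can have two isolated minimizers, and we can choose them almost freely.}

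\begin{lemma}\label{lem:seats}
Let $0\le z<u<A$ be even integers.
\begin{enumerate}
\item[(i)] If $\pi(e)-\pi(h)<a|e-h|$, the only seat of $\tk{h}{e}{k}$ is $h$.
\item[(ii)] The seats of $\tk{z}{z^+}{1}$ are $z$ and $z^+$.
\item[(iii)] Consider the task with due point $u^-$ for voter 1, $z^+$ for voter 2, and $(z+u)/2$ for all other voters. Its seats are $u^-$ and $z^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside the span, $f_i$ grows at rate $v$, while $\pi$ is $(v-1)$-Lipschitz. So all seats lie in the span. Between consecutive due points, $f_i$ is affine and $g_i$ is concave.

In (i), Equation~\eqref{eq:home} gives $g_i(e)>g_i(h)$, and concavity does the rest. In (ii), we have
\[
\pi(z^+)-\pi(z)=a(v-1)(A-z)=a(z^+-z).
\]
Thus $g_i$ takes the same value at both ends of the span. It is concave and has a kink at $A$, so it is strictly larger in between. In (iii), let $h=(z+u)/2$. On the span, $g_i(t)$ equals $a|t-h|-\pi(t)$ up to a constant. This expression is $0$ at $h$, and is $a(z-u)/2<0$ at both $u^-$ and $z^+$. We conclude by concavity on each side of $h$.
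\end{proof}

We call the $\beta$-task in (ii) a \emph{feeder} of $z$, and the $\beta$-task in (iii) a \emph{wire} from $z$ to $u^-$.

\step{The $\alpha$-tasks.}
The $\alpha$-tasks of the skeleton are grouped into \emph{switches}. A switch has points called \emph{ports}, each of capacity $\alpha\beta$, and points called \emph{depots}. Every task $i$ of the switch belongs to one depot $h_i$. The \emph{overflow} of a depot is the total length of its tasks minus its capacity. We give the construction up to translation, together with two constants $K$ and $\kappa$.

\smallskip
\noindent\emph{Case $\alpha\ge2$.} The ports are $z_1=0$ and $z_2=2$, and the only depot is at 1. It has $\beta$ copies of $\tk{1}{z_1}{1}$, and $\beta$ copies of $\tk{1}{z_2}{k}$ for each $k\ne1$. Its capacity is $(v-1)\alpha\beta$, so its overflow is $\alpha\beta$. Put $K=\alpha$ and $\kappa=\alpha\beta$.

\smallskip
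\noindent\emph{Case $\alpha=1$.} Here $\beta\ge2$. The ports are $z_1=-2\beta$, $z_2=-2$, $z_3=2$ and $z_4=2\beta$. With $\mu=\beta+2$, there are three depots.
\begin{itemize}
\item The depot $-\mu$ has $\beta-1$ copies of $\tk{-\mu}{z_1}{1}$, and $\beta-1$ copies of $\tk{-\mu}{z_2}{k}$ for each $k\ne1$. Its capacity is $(v-1)(\beta-1)$ and its overflow is $\beta-1$.
\item The depot $\mu$ has $\beta-1$ copies of $\tk{\mu}{z_4}{2}$, and $\beta-1$ copies of $\tk{\mu}{z_3}{k}$ for each $k\ne2$. It has the same capacity and overflow.
\item The depot $0$ has one task $\tk{0}{z_2}{k}$ for each $k\neq1$, one task $\tk{0}{z_3}{k}$ for each $k\ne2$, and one further task $\gamma$. The due point of $\gamma$ is $z_1$ for voter 1, $z_4$ for voter 2, and $0$ for the others. The capacity is $2v-3$ and the overflow is 2.
\end{itemize}
If $\beta=2$, the depots $\pm\mu$ lie on the outer ports, and the capacities of the depot and the port are added. Put $K=2$ and $\kappa=2\beta(\beta-1)+4$.

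\smallskip
In both cases, the following properties are read off the construction.
\begin{enumerate}
\item[(S1)] The overflows sum to $K\beta$, and the port capacities sum to $2K\beta$.
\item[(S2)] Every task $i$, including $\gamma$, satisfies~\eqref{eq:home} on its span with $h=h_i$.
\item[(S3)] When placed at the due points of any one voter, the tasks fill the depot capacities exactly, and bring a further load of $0$ or $\alpha\beta$ to each port. Voter 1 fills exactly the ports of odd index, and voter 2 exactly those of even index.
\item[(S4)] Call the switch \emph{on} if its tasks are at the due points of voter 1, and \emph{off} if they are at those of voter 2. In both states, $\alpha\sum_i|x_i-h_i|=\kappa$.
\end{enumerate}
For $\alpha=1$, the sum in (S4) is $(\beta-1)(\beta-2)+(\beta-1)\beta+2+2\beta$, and the voters $k\ge3$ in (S3) fill $z_2$ and $z_3$.

\step{The reduced instance.}
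For each triple $X=\{u_0,u_1,u_2\}\in\mathcal{F}$, create three switches $G_{X,j}$, with $j$ taken modulo 3. The \emph{interval} of a switch runs from its first port to its last. Translate the switches by even integers so that these intervals are pairwise disjoint and contained in $[0,H]$, with $H=O(m)$. Next, create the following \emph{terminals}:
\begin{itemize}
\item for each element of $U$, a terminal of capacity $\beta$;
\item for each pair $(X,j)$, a \emph{link} of capacity $\beta$;
\item one \emph{dump} of capacity $(3mK-3m-3q)\beta\ge0$.
\end{itemize}
Give each terminal its own even integer $u>2H$, with $u=O(m)$. Let $A$ exceed the largest of these integers by 1, and locate each terminal at its point $u^-$.

For each port $z$, give capacity $\alpha\beta$ to the point $z^+$, called the \emph{relay} of $z$. Create $\alpha$ feeders of $z$, and $\alpha$ wires from $z$ to terminals. The $2K$ wires of $G_{X,j}$ are directed as follows:
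\begin{itemize}
\item the \emph{cover wire} goes from $z_1$ to the terminal of the element $u_j$;
\item the \emph{backward wire} goes from $z_2$ to the link $(X,j-1)$;
\item the \emph{forward wire} goes to the link $(X,j)$, from $z_1$ if $\alpha\ge2$ and from $z_3$ if $\alpha=1$;
\item all other wires go to the dump.
\end{itemize}
The middle due point of a wire lies in $(H,A)$, hence outside all switch intervals.

We now balance the skeleton. Define the \emph{discrepancy} of voter $k$ at $z$ as $\sum_{i:\,e_{i,k}=z}p_i-c(z)$. For each switch, the overflows, feeders and wires account for a length of $K\beta+2K\beta+2K\beta$, and the ports and relays for a capacity of $4K\beta$. The terminals have total capacity $3mK\beta$. So the discrepancies of each voter sum to zero. By (S3), they are multiples of $\beta$, and within a switch interval they vanish except at ports. They also vanish at $\pm A$.

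As long as some voter $k$ has a positive discrepancy at a point $z$ and a negative one at a point $z'$, do the following. Let $o=-A$ if $z'\ge0$, and $o=A$ otherwise. Add two $\beta$-tasks $\tk{z}{o}{k}$ and $\tk{o}{z'}{k}$, called \emph{fillers}, and increase both $c(z)$ and $c(o)$ by $\beta$. This brings the two chosen discrepancies closer to zero by $\beta$, and changes no other discrepancy of any voter. After $O(m)$ steps the skeleton is balanced.

We have $\pi(o)-\pi(z)\le0<a|o-z|$. Since $|z'|<(2v-3)A$, we also have
\[
\pi(z')-\pi(o)=\pi(z')<a(|z'|+A)=a|z'-o| .
\]
By Lemma~\ref{lem:seats}(i), each filler has a single seat, namely the point whose capacity was increased for it.

Finally, we set
\[
T=\rho\alpha\sum_{i:\,p_i=\alpha}f_i(h_i)+3m\rho a\kappa+\beta\sum_{i:\,p_i=\beta}\min g_i+\sum_zc(z)\pi(z).
\]
This number lies in $\eta\mathbb{Z}$. The number of tasks and the absolute values of the due points are $O(m)$, so Lemma~\ref{lem:skeleton} yields an instance of \textsc{Dev}$(\omega)$ in polynomial time.

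\medskip
Call a placement \emph{proper} if every $\alpha$-task lies in its span, every $\beta$-task lies at a seat, and the load of every point equals its capacity. The next two lemmas describe the placements of cost at most $T$.

\begin{lemma}\label{lem:bound}
If some placement has $\Phi(x)\le T$, then a proper placement exists. Conversely, a proper placement in which each switch is on or off has $\Phi(x)=T$.
\end{lemma}

\begin{proof}
Suppose that an $\alpha$-task lies at distance $d$ from its span. Moving it to the nearest point of the span saves $v\rho\alpha d$ on its own cost. This changes $E_x$ by $\alpha$ on an interval of length $d$, so it does not increase $\Phi$. We may thus assume that all $\alpha$-tasks lie in their spans. Write $E=E_x$, and let $\Omega$ be the union of the switch intervals.

We start with the $\beta$-tasks. Integration by parts gives
\[
\sum_ip_i\pi(x_i)-\sum_zc(z)\pi(z)=-\int\pi'(t)E(t)\,dt .
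\]
Since $\pi$ vanishes on $\Omega$, the $\alpha$-tasks contribute nothing to the left side, and
\begin{equation}\label{eq:beta}
\beta\sum_{i:\,p_i=\beta}f_i(x_i)\ \ge\ \beta\sum_{i:\,p_i=\beta}g_i(x_i)+\sum_zc(z)\pi(z)-(v-1)\int_{\mathbb{R}\setminus\Omega}|E| .
\end{equation}
Equality holds if $E=0$. Together with (S2) and (S4), this proves the second statement of the lemma.

Now fix a switch $G$ with interval $I$. Let $F$ be the function that $E$ becomes when all tasks of $G$ are moved to their depots. We claim that
\begin{equation}\label{eq:F}
\int_I|F|\ge\kappa .
\end{equation}
For $t\in I$, let $O(t)$ be the total overflow of the depots of $G$ located at or before $t$. The tasks and depots of each earlier switch contribute $K\beta$ to $F(t)$. All other contributions to $F(t)-O(t)$ come from $\beta$-tasks or from capacities divisible by $\beta$. Hence
\[
F(t)=O(t)-\beta Y(t),\qquad Y(t)\in\mathbb{Z}.
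\]
Strictly between two consecutive ports, only depots have a capacity. Therefore $Y$ is non-increasing on each interval $[z_j,z_{j+1})$. We use the coordinates in which the switch was defined.

\smallskip
\noindent\emph{Case $\alpha\ge2$.} On $(0,1)$ we have $|F|\ge\beta Y\ge\beta Y(1)$. On $(1,2)$ we have $|F|\ge\alpha\beta-\beta Y\ge\alpha\beta-\beta Y(1)$. Adding the two bounds gives~\eqref{eq:F}.

\smallskip
\noindent\emph{Case $\alpha=1$.} Every integer $y$ satisfies
\[
|\beta-1-\beta y|\ge\beta-1-(\beta-2)y .
\]
This is immediate for $y\le0$. For $y\ge1$, the left side is at least 1 and the right side is at most 1. Let $Y_0=Y(-\mu)$. On $(z_1,-\mu)$, which has length $\beta-2$, we have $O=0$ and $|F|\ge\beta Y_0$. On $(-\mu,z_2)$, which has length $\beta$, we have $O=\beta-1$ and $|F|\ge\beta-1-(\beta-2)Y_0$. The terms in $Y_0$ cancel, so the integral of $|F|$ over $(z_1,z_2)$ is at least $\beta(\beta-1)$.

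On $(z_3,z_4)$, the function $\bar Y=2-Y$ is non-decreasing. Here $|F|$ equals $|\beta-1-\beta\bar Y|$ before $\mu$ and $|\beta\bar Y|$ after $\mu$, so the same bound holds by symmetry. On $(z_2,z_3)$, which has length 4, we have $O=\beta\pm1$ and hence $|F|\ge1$. The three bounds add up to~\eqref{eq:F}.

\smallskip
Moving a task from $x_i$ to $h_i$ changes $E$ by $\alpha$ on an interval of length $|x_i-h_i|$. By (S2) and~\eqref{eq:F},
\[
\rho\alpha\sum_{i\in G}\bigl(f_i(x_i)-f_i(h_i)\bigr)\ \ge\ \rho a\int_I|F-E|\ \ge\ \rho a\kappa-\rho a\int_I|E| .
\]
We sum this over the $3m$ switches and add~\eqref{eq:beta}. Both $v\rho-\rho a$ and $v\rho-(v-1)$ are at least 1, so
\[
\Phi(x)\ \ge\ T+\beta\sum_{i:\,p_i=\beta}\bigl(g_i(x_i)-\min g_i\bigr)+\int|E| .
\]
If $\Phi(x)\le T$, then all $\beta$-tasks are at seats and the right-continuous step function $E$ is zero. Thus $x$ is proper.
\end{proof}

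Call a wire \emph{active} if it is placed at its terminal.

\begin{lemma}\label{lem:logic}
In a proper placement, each switch has the following two properties. Exactly one of its cover wire and its backward wire is active. If its cover wire is active, then so is its forward wire.
\end{lemma}

\begin{proof}
The fillers occupy exactly the capacity that was added for them, so we disregard both. Let $y_j\in\{0,\dots,\alpha\}$ be the number of active wires from the port $z_j$. The relay of $z_j$ holds $\alpha$ tasks, of which $\alpha-y_j$ are wires. So $y_j$ feeders are at the relay and $\alpha-y_j$ are at the port. Consequently, the $\alpha$-tasks of the switch fill the depot capacities, bring a further load $\beta y_j$ to each port $z_j$, and lie nowhere else. By (S1), $\sum_jy_j=K$.

If $\alpha\ge2$, then $\alpha$ divides $\beta y_j$ and hence $y_j$. So $(y_1,y_2)$ is $(\alpha,0)$ or $(0,\alpha)$, and both properties follow.

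Let $\alpha=1$. The tasks of the depot $-\mu$ lie in $[z_1,z_2]$ and its overflow is positive, so $y_1+y_2\ge1$. Likewise $y_3+y_4\ge1$. As $K=2$, both sums equal 1, which gives the first property. Suppose that $y_1=1$. Then $[z_1,z_2)$ contains $(v-1)(\beta-1)+\beta$ of the $\alpha$-tasks, which is one more than the number of tasks of the depot $-\mu$. The only other $\alpha$-task whose span meets $[z_1,z_2)$ is $\gamma$, so $x_\gamma<z_2$. In the same way, $y_4=1$ would force $x_\gamma>z_3$. Hence $y_4=0$ and $y_3=1$.
\end{proof}

We can now prove that some placement has $\Phi(x)\le T$ if and only if $\mathcal{F}$ contains an exact cover.

\begin{itemize}
\item Suppose that there is an exact cover. Turn on the three switches of each triple in the cover, and turn off all others. If a port is filled by its switch, put its feeders at its relay and its wires at their terminals. Otherwise, put its feeders at the port and its wires at its relay. Put the fillers at their seats. Each element terminal receives one wire. Each link receives one wire, forward if its triple is in the cover and backward otherwise. There are $3mK$ active wires in total, so the dump is filled exactly as well. The placement is proper, and it has cost $T$ by Lemma~\ref{lem:bound}.

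\item Suppose that some placement has cost at most $T$. Lemma~\ref{lem:bound} gives a proper placement. Assume that the cover wire of $G_{X,j}$ is active. By Lemma~\ref{lem:logic}, its forward wire is active and fills the link $(X,j)$. The backward wire of $G_{X,j+1}$ is then inactive, so the cover wire of $G_{X,j+1}$ is active. Thus the three cover wires of a triple are either all active or all inactive. Each element terminal receives exactly one wire, so the triples with active cover wires partition $U$.
\end{itemize}
The theorem now follows from Lemma~\ref{lem:skeleton}.
\end{proof}

Together with the two easy cases, Theorem~\ref{thm:main} gives a complete classification.

\begin{corollary}
Fix the number $v$ of voters and a nonempty set of allowed lengths. For both the $\Sigma$D rule and the weighted rule, an optimal schedule can be computed in polynomial time if $v\le2$ or only one length is allowed. In all other cases the problem is strongly NP-hard.
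\end{corollary}

The voters in the reduction above disagree widely on some tasks. We now bound the range instead, and leave the lengths unrestricted.

\begin{theorem}\label{thm:range}
Fix $v\ge3$. For the $\Sigma$D rule, that is, for $\omega=1$, the problem \textsc{Dev}$(\omega)$ is strongly NP-complete on profiles with $v$ voters and range at most $10v$.
\end{theorem}

\begin{proof}
We go through an auxiliary problem.

\decprob{Repacking}{Items with positive integer sizes written in unary, a partition of the items into nonempty bins $B_1,\dots,B_m$, and two distinguished items.}{Is there a partition $B'_1,\dots,B'_m$ of the items in which each $B'_b$ has the same total size as $B_b$, and the two distinguished items share a bin?}

\begin{lemma}\label{lem:repack}
\textsc{Repacking} is NP-hard.
\end{lemma}

\begin{proof}
Take an instance of X3C with $U=[3q]$. For each $u\in U$, add three new elements $\lambda_u,\mu_u,\nu_u$ and the triples $\{u,\lambda_u,\mu_u\}$ and $\{\mu_u,\lambda_{u+1},\nu_u\}$, with indices modulo $3q$. Add also the triples $\{\nu_{3j-2},\nu_{3j-1},\nu_{3j}\}$ for $j\in[q]$. The new triples of the first and third kinds form an exact cover $\mathcal{C}$ of the enlarged instance.

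An exact cover in which $\mu_1$ and $\nu_1$ share a triple contains $\{\mu_1,\lambda_2,\nu_1\}$. It must then cover $\mu_2$ by $\{\mu_2,\lambda_3,\nu_2\}$, and so on. It therefore contains all triples of the second kind, and these cover exactly the new elements. So such an exact cover exists if and only if the original instance is a yes-instance.

Number the elements of the enlarged instance from 1 to $N$. Let $m$ be its number of triples, and let $Q=4mN^4+1$. An item $(e,s)$ has a \emph{label} $e\in\{0,\dots,N\}$, a \emph{mark} $s\in\{0,1,3\}$, and size
\[
s+Q+eQ^2+e^2Q^3+e^3Q^4+e^4Q^5 .
\]
Create one bin for each triple $X$. If $X\in\mathcal{C}$, it holds an item $(0,0)$ and an item $(e,1)$ for each $e\in X$. Otherwise it holds an item $(0,3)$ and an item $(e,0)$ for each $e\in X$. The distinguished items are $(\mu_1,1)$ and $(\nu_1,1)$. All sizes are polynomially bounded.

Sums of sizes have no carries in base $Q$. In any partition with the same bin sizes, the bin of $X$ therefore holds four items, and their labels have the same first four power sums as $X\cup\{0\}$. By Newton's identities, the labels are exactly $X\cup\{0\}$. The marks sum to 3, so the three items with labels in $X$ have either all mark 1 or all mark 0. Each element has exactly one item of mark 1, so the bins of the first type form an exact cover. Conversely, every exact cover arises in this way, since it has as many triples as $\mathcal{C}$. The distinguished items share a bin exactly when $\mu_1$ and $\nu_1$ share a triple of the cover.
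\end{proof}

Take an instance of \textsc{Repacking} with $m$ bins and $n_0-1$ items, and let $M=20vm(n_0+10)$. We create $n_0$ \emph{long} tasks. An item of size $s$ gives a task of length $Ms$, except that the two distinguished items give tasks $\ell_1,\ell_2$ that are each longer by 5. The last long task $\ell_0$ represents these two items merged into one: its length is $p_{\ell_0}=p_{\ell_1}+p_{\ell_2}-10$. Let $P$ be the total length of the long tasks, and put
\[
W=2vn_0P+800v^2,\qquad L=MW .
\]
We also create a \emph{ramp} of $L$ unit tasks numbered $1,\dots,L$, and $m$ \emph{separator blocks} $\Sigma_1,\dots,\Sigma_m$ of $W$ unit tasks each. Every voter schedules
\[
\ell_0,\ \text{the ramp},\ B_1,\ \Sigma_1,\ B_2,\ \Sigma_2,\ \dots,\ B_m,\ \Sigma_m .
\]
The voters differ only inside the ramp. Voter $k$ gives ramp task $j$ the key $j-10v$ if $j\equiv k\pmod v$, and the key $j$ otherwise. The keys are distinct, and she sorts the ramp by increasing key. We set
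\[
\Gamma=vn_0P+MW/20,\qquad Z=13vL+\Gamma+400v^2 .
\]

\intuition{Almost every ramp task has its median due date 10 units after its natural position. Delaying the whole ramp by 10 saves more than it costs to carry three tasks across it. The only way to do so is to exchange $\ell_0$ with $\ell_1$ and $\ell_2$, and the bins must then be repacked.}

If $j\not\equiv k\pmod v$, voter $k$ puts task $j$ at a rank of the ramp between $j$ and $j+10$, and the rank is $j+10$ when $j\le L-10v$. If $j\equiv k\pmod v$, the rank is between $j+10-10v$ and $j$, and it is $j+10-10v$ when $j>10v$. So the range is at most $10v$.

For $j\le L$, let $t_j=p_{\ell_0}+j+10$. With at most $20v$ exceptions, ramp task $j$ has due date $t_j$ for $v-1$ voters and $t_j-10v$ for the remaining voter. Let $10vL+D^*(S)$ be the cost of $S$ when the exceptional tasks are given these due dates as well. The due dates of each exceptional task move by at most $20v$ in total, so
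\begin{equation}\label{eq:ideal}
|D(S,\prof)-10vL-D^*(S)|\le400v^2 .
\end{equation}
When ramp task $j$ completes at time $C$, its contribution to $D^*$ is
\[
(v-1)|C-t_j|+|C-t_j+10v|-10v\ \ge\ a|C-t_j| ,
\]
and this contribution is 0 for $C=t_j$. We now prove the two directions.

\begin{itemize}
\item Suppose that a repacking $B'_1,\dots,B'_m$ exists, and replace the two distinguished items in it by $\ell_0$. Schedule $\ell_1$, $\ell_2$, the ramp in increasing order, and then $B'_1,\Sigma_1,\dots,B'_m,\Sigma_m$. Ramp task $j$ completes at $t_j$, and each separator deviates by at most 10. Each long task deviates by at most $P+mW$, plus $L$ in the case of $\ell_0,\ell_1,\ell_2$. Hence
\[
D^*\le3vL+vn_0(P+mW)+10vmW=3vL+\Gamma ,
\]
and $D\le Z$ by~\eqref{eq:ideal}.

\item Suppose that $D(S,\prof)\le Z$, so that $D^*(S)\le3vL+\Gamma+800v^2$. By \emph{slot} $j$ of a schedule we mean the place of its $j$th unit task. Let $E_j$ be the total length of the long tasks before slot $j$ in $S$, minus the same quantity in the voters' schedules. Let $N_j$ be the number of long tasks that $S$ and the voters put on different sides of slot $j$.

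For $j>L$, let $t_j$ be the due date of the separator that the voters put in slot $j$. The whole sequence $(t_j)$ is increasing. In $S$, slot $j$ ends at $t_j+E_j-10$ if $j\le L$, and at $t_j+E_j$ otherwise. By Observation~\ref{obs:sort}, the unit tasks contribute at least
\[
a\sum_{j\le L}|E_j-10|+a\sum_{j>L}|E_j|
\]
to $D^*(S)$. A long task that changes sides with respect to $s$ slots deviates by at least $s-P$. The long tasks therefore contribute at least $v\sum_{j\le L}N_j-vn_0P$. Writing $\delta_j=a|E_j-10|+vN_j-3v$, we obtain
\begin{equation}\label{eq:slack}
\sum_{j\le L}\delta_j+\sum_{j>L}|E_j|\ \le\ W+\frac{MW}{20}\ <\ \frac{MW}{2}.
\end{equation}

Let $j\le L$. Suppose first that $E_j=10$. The long tasks before slot $j$ then have total length $p_{\ell_1}+p_{\ell_2}\equiv10\pmod M$. They must include $\ell_1$ and $\ell_2$, and hence no other task. So $N_j=3$ and $\delta_j=0$. Suppose next that $E_j\ne10$. If $N_j\ge2$, then $\delta_j\ge5a-v\ge1$, because $E_j$ is a multiple of 5. If $N_j\le1$, then $E_j=0$ or $|E_j|\ge M$, so $\delta_j\ge10a-3v\ge1$.

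All terms on the left of~\eqref{eq:slack} are thus nonnegative. As $L=MW$, some slot $j_0\le L$ has $\delta_{j_0}=0$, and the long tasks before it are exactly $\ell_1$ and $\ell_2$. Likewise, among the $W$ slots that the voters give to $\Sigma_b$, some slot $j_b$ has $|E_{j_b}|<M/2$. Let $Ms_b$ be the total length of the long tasks between slots $j_0$ and $j_b$ in $S$, and let $s'_b$ be the total size of $B_1,\dots,B_b$. Both $s_b$ and $s'_b$ are integers, and $E_{j_b}-M(s_b-s'_b)\in\{0,5,10\}$. Hence $s_b=s'_b$.

For every $b\in[m]$, the long tasks between slots $j_{b-1}$ and $j_b$ therefore represent items with the total size of $B_b$. Comparing total sizes shows that these groups contain all long tasks other than $\ell_1$ and $\ell_2$. Splitting $\ell_0$ into the two distinguished items gives the required repacking.
\end{itemize}
The number of tasks and all lengths are polynomially bounded, so the hardness is strong.
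\end{proof}

This reduction relies on the fact that, under $\Sigma$D, a long task is as cheap to move as a short one. For the weighted rule, a bound on the range does make the problem easy.

\begin{theorem}\label{thm:fpt}
For the weighted rule, with any lengths and any number of voters, an optimal schedule for a profile of range $r$ can be computed in time $2^{6r}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
If $r=0$, we return $V_1$. Otherwise, number the tasks in the order of $V_1$. Let $S$ be an optimal schedule with the fewest inversions relative to $V_1$. Write $C_i=C_i(S)$ and $o_i=C_i-d_{i,1}$. We show that $|o_i|<3r$ for all $i$.

Let $j$ immediately precede $i$ in $S$. If $j<i$, then $o_i-o_j=p_i-(d_{i,1}-d_{j,1})\le0$. Suppose that $j>i$. Swapping the two tasks removes an inversion, so it strictly increases the cost for some voter $k$. For this voter, the cost of each of the two tasks rises by at most $p_ip_j$. The cost of $i$ falls by $p_ip_j$ if $d_{i,k}\le C_i-p_j$, and the cost of $j$ falls by $p_ip_j$ if $d_{j,k}\ge C_i$. Therefore
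\[
d_{i,k}>C_i-p_j\qquad\text{and}\qquad d_{j,k}<C_i=C_j+p_i .
\]
In particular $d_{j,k}-p_j<d_{i,k}$, so $j$ precedes $i$ in $V_k$. Adding $d_{i,k}-d_{j,k}\ge p_i$ and $d_{j,1}-d_{i,1}\ge p_j$ gives $p_i+p_j\le2r$. The displayed inequalities now yield $o_i<r+p_j<3r$ and $o_j>-r-p_i>-3r$.

The first task of $S$ has $o\le0$, and the last has $o\ge0$. Along each maximal run of increasing indices in $S$, the values $o$ thus start below $3r$, never increase, and end above $-3r$. This proves the bound.

Let $B\ne\mathcal{J}$ be the set of tasks of a prefix of $S$, and let $i$ be the smallest task outside $B$. If $j\in B$ and $j>i$, then $C_j<C_i$, and so $j-i\le d_{j,1}-d_{i,1}<6r$. Hence $B$ is the union of $[i-1]$ and a subset of $\{i+1,\dots,i+6r\}$. There are at most $n2^{6r}$ sets of this form. Take these sets and $\mathcal{J}$ as the vertices of an acyclic digraph. Whenever $B$ and $B\cup\{j\}$ are distinct vertices, join them by an arc of cost
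\[
p_j\sum_{k\in[v]}\Bigl|\,p_j+\sum_{l\in B}p_l-d_{j,k}\Bigr| .
\]
Every path from $\emptyset$ to $\mathcal{J}$ describes a schedule of the same cost, and one such path describes $S$. A shortest path therefore gives an optimal schedule.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both extensions of the Spearman footrule become NP-hard as soon as there are three voters and two distinct lengths. Unless $\mathrm{P}=\mathrm{NP}$, neither has an XP algorithm parameterized by the number of voters and the maximum length together. The range distinguishes them: the weighted rule is fixed-parameter tractable, while $\Sigma$D is NP-hard for three voters and range at most 30.

The proof of Theorem~\ref{thm:main} uses a large range, and that of Theorem~\ref{thm:range} uses long tasks. We do not know whether $\Sigma$D is fixed-parameter tractable in the range and the maximum length combined, nor the smallest range for which it is hard. Our reductions also create no constant relative gap, so they do not rule out an approximation scheme for either rule.

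\end{document}
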